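# Recognizing Sources Whose Non-Negative Minimum Aperture Cone Is the Orthant, and Recognizing Prime Non-Negative Matrices, Are ∀ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separating n non-negative sources by a Minimum Aperture Simplicial Cone (MASC) requires that the positive orthant be the unique non-negative MASC of the sources. Ouedraogo, Souloumiac, Jaïdane and Jutten proved that n−1 linearly independent samples on each facet are sufficient, and conjectured a necessary and sufficient condition. We study how far their result can be improved. With n−2 independent samples on each facet, we give an exact condition that can be tested in polynomial time. With n−9, the question is complete for the universal theory of the reals (∀ℝ), and in particular coNP-hard. It is also ∀ℝ-complete with only n+1 samples in total. The same construction shows that recognizing primes in the semigroup of non-negative real matrices is ∀ℝ-complete, even for invertible integer matrices with at most 22 non-zero entries per row. It also gives integer matrices that are prime over ℚ but not over ℝ.

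## I. INTRODUCTION

Non-negative Blind Source Separation (N-BSS) seeks to recover both factors of

$$X=AS \tag{1}$$

from X. In the determined noiseless case, A is an invertible non-negative n×n matrix, and S is a non-negative n×K matrix of rank n. The rows of S are the sources and its columns s(k) are the samples.

Ouedraogo et al. [1] estimate A by the non-negative simplicial cone of least aperture containing the data. Their analysis rests on one property of S: the orthant must be the unique non-negative MASC of the samples. They prove several sufficient conditions, including n−1 independent samples on every facet [1, Proposition 4]. They then conjecture an exact condition in terms of cones built from samples on the facets [1, Section III-C].

Related work falls into three groups.

The first gives sufficient conditions for identifiability, such as sufficient scattering [2], [3] and facet-based conditions [4]. Hardness of checking a sufficient condition does not imply hardness of the property itself.

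The second concerns the existence of non-negative factorizations. Vavasis [5] proved that deciding whether the non-negative rank equals the rank is NP-hard. Shitov [6] proved ∃ℝ-completeness and universality for the non-negative rank, and Dobbins, Holmsen and Miltzow [7] did so for nested polytopes. Irrational factors may be necessary [6], [8]. In our problem the factorization S = IS always exists, and the question is whether there is another one.

The third concerns *prime* matrices: square non-negative matrices with no non-trivial factorization into two non-negative matrices of the same size. Richman and Schneider [9] introduced them in 1974, and Picci, van den Hof and van Schuppen [10] studied several families. Recent work treats factors with non-negative integer entries [11], and proves coNP-completeness when the factors must be adjacency matrices of graphs [12]. For real non-negative factors we know of no earlier hardness result for primality, nor for the property used in [1].

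This paper determines the complexity of both questions. For S of rank n, the situation is as follows.

| Assumption on the samples | Is the orthant the unique non-negative MASC? |
|---|---|
| n−1 independent on each facet | Always [1] |
| At least n−2 independent on each facet | Polynomial time (Theorem 1) |
| At least n−9 independent on each facet | ∀ℝ-complete (Theorem 3) |
| K = n | Exactly when S is monomial |
| K = n+1 | ∀ℝ-complete (Theorem 3) |

The main tool is a frame placed around an arbitrary non-negative matrix B. The framed matrix is square and invertible, and it factors non-trivially exactly when the non-negative rank of B equals its rank.

Section II fixes the definitions and Section III proves the exact condition. Section IV describes the construction, from which Section V derives the lower bounds and examples. Section VI concludes. The two longer proofs are in the appendices.

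## II. GEOMETRICAL AND ALGEBRAIC FOUNDATIONS

### A. Definitions

For an invertible matrix V with columns $v_i$, let $\mathrm{Span}^+(V)=\{Vy:y\ge0\}$. The aperture of this cone is

$$\mathcal A(V)=\frac{|\det V|}{\|v_1\|_2\cdots\|v_n\|_2}.$$

As in problem (20) of [1], a non-negative MASC minimizes the aperture among the simplicial cones that lie in the orthant and contain the given points. A matrix is *monomial* if it is a permutation matrix times a positive diagonal matrix. We write $e_i$ for the coordinate vectors and 𝔽 for a subfield of ℝ.

**Definition 1: Rival cone.** A *rival* for S is a cone $\mathrm{Span}^+(V)$ that contains all samples, where V ≥ 0 is invertible and not monomial. It is a rival *over* 𝔽 if V can be chosen with entries in 𝔽. We call S *tight* if it has no rival.

**Lemma 1:** The orthant is the unique non-negative MASC of the samples if and only if S is tight.

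*Proof:* If S is tight, the orthant is the only admissible cone. Otherwise, the generators of a rival are not pairwise orthogonal, so its aperture is below $1=\mathcal A(I_n)$ by Hadamard's inequality. ∎

**Definition 2: Prime matrix.** A non-negative n×n matrix P is *composite over* 𝔽 if P = VY, where V and Y are non-negative n×n matrices over 𝔽 and neither is monomial. It is *prime over* 𝔽 if it is neither composite over 𝔽 nor monomial. The default field is ℝ.

**Remarks:**

- For any invertible A, tightness says that no simplicial cone strictly inside $\mathrm{Span}^+(A)$ contains the data AS. It is therefore necessary for every separation criterion that strictly prefers smaller cones.
- The algorithm of [1] shrinks a cone by matrices $R_i\ge0$ that have unit diagonal and differ from $I_n$ only in column i. The orthant is *locked* if no such $R_i\ne I_n$ gives a rival.

### B. Systems of inequalities

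The class ∃ℝ consists of the problems reducible in polynomial time to real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. The complementary problems form ∀ℝ. We use the following result.

**Fact** (Abrahamsen, Adamaszek and Miltzow [13]). Given equations of the forms x = 1, x+y = z and xy = 1, deciding whether they have a solution with all variables in [1/2, 2] is ∃ℝ-complete.

**Definition 3: Literal system.** The variables range over [0,1]. A *literal* ℓ is a variable ξ or its complement 1−ξ, and $\bar\ell=1-\ell$. The constraints have two forms:

$$\text{(L)}\quad \sum_i a_i\ell_i\ge a_0, \qquad\qquad \text{(P)}\quad \ell_1\ell_2\le\ell_3 .$$

In (L) there are at most three terms, their coefficients $a_i$ are positive integers, and $a_0\le\sum_i a_i$ is an integer.

**Lemma 2:** Solvability of literal systems is ∃ℝ-hard. For every real algebraic number α, there is a literal system that is solvable in 𝔽 if and only if α ∈ 𝔽.

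*Proof:* A satisfiable rational linear inequality in at most three variables takes the form (L) after clearing denominators and writing $-\xi=\bar\xi-1$. The equation $\xi_1\xi_2=\xi_3$ is expressed, with a new variable $\xi_4$, by

$$\xi_1\xi_2\le\xi_3,\qquad \xi_1\bar\xi_2\le\xi_4,\qquad \xi_3+\xi_4\le\xi_1 .$$

Adding the first two inequalities shows that all three are equalities. The substitution ξ = x/2, with the constraints ξ ≥ 1/4, now converts the equations of the Fact into a literal system.

For the second claim, a rational affine substitution lets us assume that α is the only root in [0,1] of its minimal polynomial. Introduce a variable ξ, variables for its powers, and variables for the partial sums of that polynomial at ξ, rescaled rationally into [0,1]. These are linked by products and by linear equations in at most three variables. Finally, require the full sum to vanish. ∎

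We *normalize* a system by giving each occurrence of a variable its own copy. When a variable has several copies, we link them by the *chain constraints* $\xi^{(1)}\le\xi^{(2)}\le\dots\le\xi^{(1)}$. This preserves solvability in every 𝔽. The variables of each constraint are now distinct, and each variable occurs in one original constraint and at most two chain constraints.

## III. NECESSARY AND SUFFICIENT CONDITION WITH n−2 SAMPLES PER FACET

Assume that S has rank n and that every facet of the orthant contains at least n−2 linearly independent samples. Put

$$\mathcal K=\{y:y^TS\ge0\},\qquad \Phi_i=\{y\in\mathcal K:\ y^Ts(k)=0\text{ whenever }s_i(k)=0\}.$$

The cone $\mathcal K$ is pointed. Its face $\Phi_i$ has dimension 1 or 2 and contains $e_i$ in its relative interior.

**Definition 4: Source graph.** The vertices are the extreme rays of the faces $\Phi_i$. Source i is an edge joining the two extreme rays of $\Phi_i$, or a loop if $\Phi_i$ is a ray. Parallel edges are allowed.

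**Theorem 1:** Under the assumptions above, S is tight if and only if every connected component of its source graph is a tree or a single vertex with one loop. For rational S this can be tested in polynomial time.

*Proof:* A cone $\mathrm{Span}^+(V)$ contains the samples if and only if the rows of $V^{-1}$ lie in $\mathcal K$. Also, V ≥ 0 if and only if each $e_i$ is a non-negative combination of these rows. So a rival exists exactly when n vectors of $\mathcal K$ generate a cone strictly containing the orthant.

Suppose a component is of neither listed kind. It has at least as many edges as vertices. It also has an edge i that is not a loop, because distinct loops lie on distinct coordinate rays. In the list $e_1,\dots,e_n$, replace the vectors belonging to this component by its vertex rays. We obtain at most n vectors of $\mathcal K$ whose cone contains the orthant, so there are exactly n. The containment is strict because $e_i$ is no longer extreme.

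Conversely, suppose all components are as listed. Let $y_1,\dots,y_n\in\mathcal K$ generate a cone containing the orthant. Since $\Phi_i$ is a face, $e_i$ is generated by those $y_j$ that lie in $\Phi_i$. The faces $\Phi_i$ are distinct, and none is a subface of another.

Let E be the set of indices i for which no $y_j$ lies in the relative interior of $\Phi_i$. Then E contains no loop, and both end rays of each edge of E occur among the $y_j$. If E is non-empty, it is a forest with at least |E|+1 vertices. This requires at least (n−|E|)+(|E|+1) vectors, which is too many.

Hence each $\Phi_i$ contains exactly one $y_j$, necessarily a multiple of $e_i$, and S is tight. Finally, the graph is computed by linear algebra and by intersecting half-planes in dimension two. ∎

**Remarks:**

- Proposition 4 of [1] is the case in which all edges are loops.
- The samples (0,1,2), (0,2,1), (1,0,2), (2,0,1), (1,1,0) are tight, although the third facet contains only one of them. Their graph consists of two isolated loops and an edge joining (1,−1,2) to (−1,1,2).
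- Counting n−2 samples per facet is not enough. If Z is the cyclic shift, then S = 2I+Z meets this count, and $\mathrm{Span}^+(S)$ is a rival.

## IV. PROPOSED CONSTRUCTION

A non-negative matrix of rank r is called *exact over* 𝔽 if it is a sum of r non-negative rank-one matrices over 𝔽.

### A. From inequalities to a sparse core

We use Vavasis's view of exactness as the existence of a simplex nested between given points and given half-spaces [5]. Storing real variables in the positions of the vertices is an idea also used in [7].

**Proposition 1:** From a normalized literal system one can compute, in polynomial time, a non-negative integer matrix B of rank r and a rank factorization B = WH with these properties:

1. For every 𝔽, B is exact over 𝔽 if and only if the system is solvable in 𝔽.
2. The columns of W are columns of B.
3. Each row of W has at most 7 non-zero entries, and each row of B has at most 18.

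*Proof:* See Appendix A.

### B. Framing the core

Let B be any non-negative integer p×q matrix of rank r ≥ 1, with a rank factorization B = WH.

*1) Duplicating a basis:* Append to B copies of r independent rows, and then copies of r independent columns. This changes neither the rank nor exactness. The enlarged matrix has p+q+2r *lines*, meaning rows or columns.

*2) Placing the core:* Let N be the least power of two with N ≥ 32(p+q+2r), and put n = N+r. The framed matrix has N *cyclic* rows indexed by $\mathbb Z_N$ and r *extra* rows. Its columns are organized in the same way.

Give each line of the enlarged matrix its own multiple of 32 in $\mathbb Z_N$, called its *site*. An original row or column goes to the cyclic row or column indexed by its site. The appended lines go to the extra lines. Filling all other positions with zeros gives an n×n matrix $\widetilde B=\widetilde W\widetilde H$. Here $\widetilde W$ and $\widetilde H$ come from W and H by the same copying and padding.

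*3) Adding the tiles:* On $\mathbb Z_N$, define σ(l) = l+5 for even l and σ(l) = l+9 for odd l. This map exchanges parities and satisfies σ²(l) = l+14, so it is a single cycle.

For $l\in\mathbb Z_N$, define vectors in $\mathbb R^n$ by

$$f_l=2e_l+e_{l+1},\qquad f'_l=2e_l+e_{\sigma(l)}.$$

If l is the site of an extra row, give $f_l$ the entry κ in that row. If l is the site of an extra column, do the same for $f'_l$. The support of $f_l{f'_l}^T$ is called *tile l*. With $F=[f_l]$ and $F'=[f'_l]$, set

$$P=\sum_{l\in\mathbb Z_N}f_l{f'_l}^T+\widetilde B=[F,\widetilde W]\,[F',\widetilde H^T]^T. \tag{2}$$

*4) Choosing κ:* At κ = 0, each of the two square factors in (2) is block triangular. One diagonal block is 2I plus a permutation matrix, and the other comes from the duplicated basis. Both blocks are invertible. The two determinants are therefore non-zero polynomials in κ, each of degree at most r. Choose κ ∈ {1,…,2r+1} at which neither vanishes.

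Thus P is an invertible non-negative integer matrix, computed in polynomial time. If the rows of B have at most d non-zero entries, those of P have at most d+4.

**Proposition 2:** For every 𝔽, P is composite over 𝔽 if and only if B is exact over 𝔽. Moreover, if P = VY with square non-negative factors, neither of them monomial, then every column of V has at least two non-zero entries.

*Proof:* See Appendix B.

## V. LOWER BOUNDS AND EXAMPLES

### A. Prime matrices

**Theorem 2:** Deciding whether a square non-negative integer matrix is prime over ℝ is ∀ℝ-complete. This remains true for invertible matrices with at most 22 non-zero entries per row.

*Proof:* Compositeness is expressed by an existential formula of polynomial size in the entries of V and Y. By Propositions 1 and 2, the matrix P built from a normalized literal system is composite exactly when the system is solvable. It is not monomial, and its rows have at most 18+4 non-zero entries. Lemma 2 gives the hardness. ∎

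### B. Uniqueness of the non-negative MASC

**Theorem 3:** Given a non-negative integer n×K matrix S of rank n, deciding whether the orthant is its unique non-negative MASC is ∀ℝ-complete. This remains true under either of the following restrictions:

- (a) K = n+1, and each source is non-zero in at most 22 samples.
- (b) K = 2n, and each facet contains at least n−9 linearly independent samples.

In both cases one may also assume that the orthant is locked, and that the minimum aperture is either 1 or at most $e^{-n/25}$.

*Proof:* A rival exists exactly when S = VY for some V,Y ≥ 0, where V is square and has a column with two positive entries. So tightness is in ∀ℝ.

For hardness, take P as in Theorem 2 and put

$$S_a=[P,\ f_{16}],\qquad S_b=[P,\ F,\ \widetilde W]. \tag{3}$$

Rows 16 and 17 of P have four non-zero entries each, so $S_a$ satisfies (a). The matrix $[F,\widetilde W]$ is invertible and has at most 2+7 non-zero entries per row, so $S_b$ satisfies (b).

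Suppose the system is solvable. Then $\widetilde B=V'Y'$ with non-negative factors of inner dimension r. Put V = [F,V′]. By (2), $\mathrm{Span}^+(V)$ contains the columns of P, so V is invertible. This cone also contains the columns of F and of $\widetilde B$, which include those of $\widetilde W$. Since V is not monomial, it gives a rival for both matrices in (3).

Conversely, let V give a rival for $S_a$ or $S_b$. Then P = VY with Y ≥ 0. No column of P is supported in rows 16 and 17, so $f_{16}\notin\mathrm{Span}^+(P)$. Since $f_{16}\in\mathrm{Span}^+(V)$, the matrix Y is not monomial. Hence P is composite and the system is solvable. By Proposition 2, V has no column with a single non-zero entry. So V is never one of the matrices $R_i$, and the orthant is locked.

It remains to bound the aperture of V = [F,V′]. There are 15N/32 disjoint pairs $(f_l,f_{l+1})$ with l even and not divisible by 32. The angle within each pair has cosine 2/5. Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. Applied to the Gram matrix of the normalized columns, it gives

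$$\mathcal A(V)\le(21/25)^{15N/64}\le e^{-n/25},$$

where the last step uses N ≥ 128r. ∎

**Remarks:**

- Unless ∃ℝ collapses to polynomial time, which would imply P = NP, no necessary and sufficient condition on the sources can be tested in polynomial time. The conjecture of [1] is stated informally, and this conclusion applies to any correct precise version of it.
- Taking A = I shows that it is ∀ℝ-hard to decide whether a locked cone is optimal, or to approximate the minimum aperture within a factor smaller than $e^{n/25}$.
- The sample count in (a) is the least possible. For K = n, the cone $\mathrm{Span}^+(S)$ is a rival unless S is monomial.

### C. Rivals that require irrational numbers

**Theorem 4:** For every real algebraic number α there are non-negative integer matrices P and S, of rank n and of sizes n×n and n×(n+1), such that for every subfield 𝔽 of ℝ,

$$P\text{ is composite over }\mathbb F\iff S\text{ has a rival over }\mathbb F\iff\alpha\in\mathbb F .$$

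*Proof:* Normalize the second system of Lemma 2, build P from it, and take $S=S_a$. Propositions 1 and 2 hold over 𝔽. The passages between rivals and factorizations in the proof of Theorem 3 use only field operations. ∎

For α = √2, the matrix P is prime over ℚ and composite over ℝ. The matrix S has a rival, but no cone obtained from its samples by rational operations is one. Tests that examine only such cones therefore fail, without any complexity assumption.

## VI. CONCLUSION AND FUTURE WORK

The facet condition of [1] extends to an exact polynomial-time test with n−2 independent samples per facet. With n−9, the uniqueness question is already ∀ℝ-complete, as is the recognition of prime non-negative matrices. We have not determined the complexity when the guaranteed number of independent samples per facet lies between n−8 and n−3. We also do not know the least row sparsity at which primality becomes hard.

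## APPENDIX A: PROOF OF PROPOSITION 1

*1) Nodes:* We define a partially ordered set of r nodes, which index the coordinates of $\mathbb R^r$.

- Each literal is a node.
- Each variable has a node v, placed above its two literals.
- Each constraint (L) has a node c, placed above its literals.
- Each constraint (P) has two nodes c and d. Both lie above $v_2$, $\ell_2$ and $\bar\ell_2$. In addition, c lies above $\ell_3$, and d lies above $\bar\ell_1$.

Within a constraint, $v_i$ denotes the variable node of $\ell_i$.

*2) The matrix W:* For nodes a and b, the vector w(a,b) is supported on the nodes below or equal to a or b. On this support it equals 2 at literals and 1 elsewhere. Put w(a) = w(a,a). The vector w(a,b;ℓ) is w(a,b) with its entry at ℓ lowered to 1.

The rows of W are:

- w(a), for every node a;
- $w(c,v_i;\ell_i)$, for every term of every constraint (L);
- $w(d,v_1;\bar\ell_1)$, $w(c,d)$, $w(c,v_3;\ell_3)$ and $w(c,v_2;\bar\ell_2)$, for every constraint (P).

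*3) The matrix H:* Its columns are all the coordinate vectors, together with

$$e_\ell+e_{\bar\ell}-e_v\quad\text{for each variable}, \tag{4}$$

$$\sum_i a_ie_{\ell_i}-a_0e_c\quad\text{for each (L)}, \tag{5}$$

$$e_{\bar\ell_1}+e_{v_2}-e_d,\qquad e_{\ell_3}+e_{\bar\ell_2}-e_c\quad\text{for each (P)}. \tag{6}$$

The rows w(a) form an invertible triangular matrix, and H contains $I_r$. So B = WH has rank r and contains the columns of W.

A column of H has at most one negative entry. If a row of W is non-zero at that node, it equals 1 there and is at least 1 at all lower nodes. Hence B ≥ 0, using $a_0\le\sum_i a_i$ for (5).

By inspection, each row of W has at most 7 non-zero entries. Apart from coordinate vectors, a row belonging to an original constraint can meet only the following columns: at most two of its own, three of type (4), and six from chain constraints. This gives at most 18 non-zero entries in B. The same count gives at most 14 for a chain constraint, and at most 8 for a variable or literal. This proves items 2 and 3.

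*4) A solution makes B exact:* Write [ℓ] for the value of the literal ℓ in a solution. Let G be the unitriangular matrix with rows $g_\ell=e_\ell$ and

$$g_v=e_v+[\bar\ell]e_\ell+[\ell]e_{\bar\ell}\quad\text{for each variable},$$

$$g_c=e_c+\sum_i[\ell_i]e_{\ell_i}\quad\text{for each (L)},$$

and, for each (P),

$$g_d=e_d+[\ell_1]e_{v_2}+[\bar\ell_1]e_{\bar\ell_1}+e_{\ell_2},$$

$$g_c=e_c+[\bar\ell_1]e_{v_2}+[\ell_3]e_{\ell_3}+[\bar\ell_3]e_{\bar\ell_2}+e_{\ell_2}.$$

We first check that GH ≥ 0. Each row has a non-negative product with its own column among (4)–(6). The only other negative term arises when a row of a constraint (P) meets the column (4) of $v_2$. It is offset by the entry 1 at $\ell_2$.

Next, expand a row of W in the rows of G, from the top nodes down. Its constraint nodes get coefficient 1. Its variable nodes get coefficient 1, $[\ell_1]$ or $[\bar\ell_1]$, except in w(c,d), where $v_2$ gets 0.

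These rows of G contribute at most 2 to any literal. At a lowered literal they contribute exactly 1, except in $w(c,v_2;\bar\ell_2)$, where they contribute

$$[\bar\ell_3]+[\ell_1][\ell_2]\le1.$$

So the remaining coefficients are non-negative, and $WG^{-1}\ge0$. Thus $B=(WG^{-1})(GH)$ is exact over any field containing the solution.

*5) Exactness gives a solution:* Let B = UY be a non-negative factorization over 𝔽 with inner dimension r. As B has rank r, we have Y = GH and W = UG for an invertible G. Since H contains $I_r$, the matrix G is non-negative with entries in 𝔽.

The r rows of U that produce the vectors w(a) form an invertible matrix. After permuting the terms of the factorization, its diagonal is positive. Row a of G is then supported within the support of w(a). So G is triangular, and after rescaling it has unit diagonal.

For each variable ξ with node v, set $[\xi]=\min(1,G_{v\bar\xi})$. By (4) and G ≥ 0, both of its literals satisfy

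$$G_{v\ell}\ge[\bar\ell]. \tag{7}$$

Every row of W is a non-negative combination of rows of G, and only nodes in its support can occur. For the rows indexed by two nodes, the maximal nodes of the support have coefficient 1.

For (L), coordinate $\ell_i$ of $w(c,v_i;\ell_i)$ gives $G_{c\ell_i}+G_{v_i\ell_i}\le1$. By (7), $G_{c\ell_i}\le[\ell_i]$. Column (5) then gives $\sum_i a_i[\ell_i]\ge a_0$.

For (P), the same argument gives $G_{d\bar\ell_1}\le[\bar\ell_1]$ and $G_{c\ell_3}\le[\ell_3]$. By (6),

$$G_{dv_2}\ge[\ell_1],\qquad G_{c\bar\ell_2}\ge1-[\ell_3].$$

Coordinate $v_2$ of w(c,d) gives $1-G_{cv_2}\ge G_{dv_2}\ge[\ell_1]$. In the expansion of $w(c,v_2;\bar\ell_2)$, row $v_2$ of G has coefficient exactly $1-G_{cv_2}$. Reading coordinate $\bar\ell_2$ and using (7), we get

$$1\ge G_{c\bar\ell_2}+(1-G_{cv_2})\,G_{v_2\bar\ell_2}\ge1-[\ell_3]+[\ell_1][\ell_2].$$

So all constraints hold, with values in 𝔽. ∎

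## APPENDIX B: PROOF OF PROPOSITION 2

If B is exact over 𝔽, then (2) writes P as a sum of N+r = n non-negative rank-one matrices over 𝔽. The resulting two factors contain $f_l$ and ${f'_l}^T$, so neither is monomial.

For the converse we use the standard observation that a non-negative factorization covers the support by rectangles [14].

*1) Rectangles in the support:* We claim that every entrywise positive 2×2 submatrix of P lies in one tile or in the support of $\widetilde B$. Let its rows be i, i′ and its columns j, j′.

Take the site of any cyclic line to be its index, and call the lines of the enlarged core *marked*. A row and a column of one tile have sites at distance at most 9. Distinct marked lines are at distance at least 32. In particular, no tile meets the support of $\widetilde B$.

Suppose (i,j) is in the support of $\widetilde B$ and i′ is unmarked. Then (i′,j) and (i′,j′) are tile entries, so j′ is within 18 of j and is unmarked. Hence (i,j′) is a tile entry, and i is within 27 of j. This is impossible. So i′ is marked, and by symmetry so is j′. All four entries then come from $\widetilde B$.

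Otherwise, the entries (i,j), (i,j′), (i′,j′), (i′,j) lie in tiles $l_1,l_2,l_3,l_4$. The construction has these two properties:

- Distinct tiles share at most one row. If they share one, their indices differ by ±1.
- Distinct tiles share at most one column. If l and l′ share one, then l′−l ∈ {5,−9} for even l, and l′−l ∈ {9,−5} for odd l.

In particular, the tiles are disjoint. The differences $l_4-l_1$ and $l_3-l_2$ lie in {0,±5,±9} and differ by at most 2, so they are equal.

If their common value is non-zero, then $l_1$ and $l_2$ have the same parity. As they share a row, $l_1=l_2$, and hence $l_3=l_4$. Two distinct tiles would then share two columns, which is impossible. So the common value is zero. The tiles $l_1=l_4$ and $l_2=l_3$ then share two rows, and must coincide. This proves the claim.

In a rectangle with at least two rows and two columns, any two entries belong to a common 2×2 submatrix. Every such rectangle in the support of P therefore lies in one tile or in the support of $\widetilde B$.

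*2) Counting the terms:* Let $P=VY=\sum_{t=1}^n v_ty_t^T$, where the factors are non-negative and neither is monomial. Both factors are invertible. We distinguish three kinds of terms:

- a *row term*, if $v_t$ has one non-zero entry;
- a *column term*, if it is not a row term and $y_t$ has one non-zero entry;
- a *wide term* otherwise.

By invertibility, distinct row terms occupy distinct rows. Call this set of rows R, and define the set of columns C likewise. Neither set is full, because neither factor is monomial. There are n−|R|−|C| wide terms. They alone produce the entries outside the rows R and the columns C.

Let a(R) count the tiles whose rows all lie in R. Let b(R) be the drop in the rank of $\widetilde B$ when the rows R are deleted. Define a(C) and b(C) in the same way.

At least N−a(R)−a(C) tiles retain an entry after both deletions. By step 1, each needs its own wide term. By Sylvester's rank inequality, what remains of $\widetilde B$ has rank at least r−b(R)−b(C), and it needs that many further wide terms. Since n = N+r,

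$$|R|+|C|\le a(R)+b(R)+a(C)+b(C). \tag{8}$$

*3) Every term is wide:* We show that a(R)+b(R) < |R| whenever R is non-empty and not full. Suppose R contains x cyclic rows and z extra rows. The r extra rows of $\widetilde B$ are independent, so b(R) ≤ z.

- If x = 0, then a(R) = 0. The original rows of B remain, so b(R) = 0 < z.
- If 0 < x < N, then R contains at most x−1 consecutive pairs of cyclic rows. So a(R) ≤ x−1.
- If x = N, some extra row lies outside R, and its tile is not counted. So a(R) ≤ N−1.

The same argument applies to C, because σ is a single cycle. Both a and b vanish on the empty set, so (8) forces R = C = ∅.

Thus all n terms are wide, which proves the statement about the columns of V. At least N of the terms lie in tiles. The others, at most r in number, sum to $\widetilde B$. Hence B is exact over any field containing the entries of V and Y. ∎

## REFERENCES

[1] W. S. B. Ouedraogo, A. Souloumiac, M. Jaïdane and C. Jutten, "Non-negative blind source separation algorithm based on minimum aperture simplicial cone," *IEEE Trans. Signal Process.*, vol. 62, 2014.

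[2] K. Huang, N. D. Sidiropoulos and A. Swami, "Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[3] X. Fu, K. Huang and N. D. Sidiropoulos, "On identifiability of nonnegative matrix factorization," arXiv:1709.00614.

[4] M. Abdolali and N. Gillis, "Simplex-structured matrix factorization: Sparsity-based identifiability and provably correct algorithms," *SIAM J. Math. Data Sci.*, vol. 3, 2021.

[5] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM J. Optim.*, vol. 20, 2009.

[6] Y. Shitov, "A universality theorem for nonnegative matrix factorizations," arXiv:1606.09068.

[7] M. G. Dobbins, A. Holmsen and T. Miltzow, "A universality theorem for nested polytopes," arXiv preprint, 2019.

[8] D. Chistikov, S. Kiefer, I. Marušić, M. Shirmohammadi and J. Worrell, "Nonnegative matrix factorization requires irrationality," *SIAM J. Appl. Algebra Geom.*, vol. 1, 2017.

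[9] D. J. Richman and H. Schneider, "Primes in the semigroup of non-negative matrices," *Linear Multilinear Algebra*, vol. 2, 1974.

[10] G. Picci, J. M. van den Hof and J. H. van Schuppen, "Primes in several classes of the positive matrices," *Linear Algebra Appl.*, vol. 277, 1998.

[11] P. C. Bell, E. Foster, D. Reidenbach and P. Semukhin, "Factorisability of low dimensional non-negative integer matrices," arXiv:2609.26033.

[12] "Matrix product factorizations: Complexity and randomness," arXiv:2612.22408.

[13] M. Abrahamsen, A. Adamaszek and T. Miltzow, "The art gallery problem is ∃ℝ-complete," *J. ACM*, vol. 69, 2022.

[14] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, 1991.
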